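# Cycles and Suppliers Determine the Complexity of Optimizing District Heating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary operation of a district heating network is described by a nonconvex mixed-integer nonlinear program. Computations suggest that its difficulty is driven by the number $c$ of independent cycles and the number $s$ of suppliers. This paper determines the dependence on these two numbers.

For a bounded temperature range, we show that an instance of encoding length $L$ can be solved to global optimality with tolerance $\varepsilon$ in time $(L+\log(1/\varepsilon))^{O(c+s)}$. The result covers any number of consumers, free flow directions, temperature mixing, and both the linearized and the exact exponential heat loss law.

Neither parameter can be dropped: the problem is NP-hard on trees, and it is NP-hard with one supplier. In each of these cases, the exponent is optimal up to a constant factor under the Exponential Time Hypothesis. For the linearized law, feasibility with one supplier is strongly NP-hard, and fixed controls can admit exponentially many stationary states. For several time steps, the algorithm extends to storages at arbitrary nodes.

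## 1 Introduction

Future district heating networks will be meshed and fed by several heat sources. Their hydraulic and thermal behavior is coupled in both directions. The flows determine the heat losses and the mixing of temperatures, and the temperatures determine how much water each consumer withdraws. Every pipe and every consumer therefore contributes a nonconvex equation.

Nonlinear optimization models for such networks have been studied in, e.g., [10, 11, 14, 19]. Pfetsch, Rehlich, Steinke, and Ulbrich [17] solve a stationary model with free flow directions by spatial branch-and-bound. They conclude from their experiments that additional cycles and suppliers make the problem harder. For instance, they solve a real network with 77 nodes and one supplier to a gap of 1% in five minutes, while a network with 64 nodes and nine suppliers retains a gap above 400% after five hours. This raises the question whether cycles and suppliers are the only source of difficulty, or whether many thermally coupled consumers already make the problem intractable. To our knowledge, this was open even for trees with one supplier.

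The closest algorithmic guarantee is due to Bienstock and Muñoz [3], who approximate polynomial problems on networks of bounded treewidth; see also [6] for radial power grids. The effort is polynomial in $1/\varepsilon$, and hence exponential in the number of correct digits. In their setting this is unavoidable unless P = NP. Beck et al. [2] solve a class of power flow problems by successively replacing subtrees with curves, which is related to our elimination of subtrees. Hardness is known for AC power flow [4, 15], pooling [1], and potential-based flows with switches [8]. These results use electrical laws or free routing decisions, whereas the pipes of a heating network are passive.

This paper answers the question. For the model of [17] we prove the following.

1. The problem can be solved in time $(L+\log(1/\varepsilon))^{O(c+s)}$ (Theorem 6). This also holds for the exact heat loss law, which is linearized in [17].
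2. The problem is NP-hard for $c=0$ and for $s=1$. In both cases, an exponent $o(c+s)$ would contradict the Exponential Time Hypothesis (Theorem 10).
3. For $s=1$ and the linearized law, even a running time polynomial in $L$ and $1/\varepsilon$ is impossible unless P = NP (Theorem 11).
4. A fixed number of storages can be handled wherever they are located (Corollary 13). The decomposition in [17] requires each storage to be parallel to a supplier.

Counting degrees of freedom does not give the first result. The controls need not determine the state, and eliminating the consumers one after another multiplies the algebraic degrees. Instead, we cut the network into $O(c+s)$ trees and describe each by the temperature and flow at its *downstream* end. The central estimate shows that relative perturbations of these two values are amplified only polynomially, whatever the demands and pipe parameters are. Consequently, polynomially many polynomials of moderate degree describe each tree to exponential accuracy. The use of analyticity for this purpose goes back to real complexity theory and analytic parametrizations [13, 20].

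Section 2 states the model, and Section 3 derives its structural properties. Section 4 contains the algorithm and Section 5 the lower bounds. Storages are treated in Section 6, and Section 7 lists open questions.

## 2 Mathematical Model

### 2.1 Networks and Heat Losses

As in [17], the supply and the return part are copies of one connected simple graph $G=(V,A)$, with the same pipe parameters and heights. Corresponding pipes then carry equal flows in opposite directions [17, Theorem 6]. We can thus work on $G$ and use the pressure difference $\pi_v$ between the two copies of a node $v$, from which the heights cancel.

Let $S\subseteq V$ be the nonempty set of suppliers, and put
$$n=|V|\ge2,\qquad s=|S|,\qquad c=|A|-|V|+1,\qquad \kappa=c+s .$$
Every other node is either a *consumer* with demand $q_v>0$ or a *junction*. We set $q_v=0$ for junctions and suppliers.

**Assumption 1.** *Junctions withdraw no water and have degree at least three.*

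The assumption is void if all demands in [17] are positive. Otherwise, it says that there are no bypasses or dead ends, and that pipes in series have been merged.

We rescale temperatures affinely so that the ambient temperature is $0$ and the fixed outlet temperature of the consumers is $1$. Heat is scaled so that the heat capacity is $1$. A pipe $a$ has a resistance $\zeta_a>0$ (for both copies together), a capacity $\bar f_a>0$, and a loss coefficient $\mu_a\ge0$. A flow $f$ that enters with temperature $\theta$ leaves with heat content $\Phi_a(f)\,\theta$. We consider two laws:
$$\text{linearized: }\ \Phi_a(f)=f-\mu_a\quad(f\ge\mu_a),\qquad\quad \text{exact: }\ \Phi_a(f)=f\,e^{-\mu_a/f}\quad(f\ge0).$$
In the exact law, $\Phi_a(0)=0$. The bound $f\ge\mu_a$ is that of [17, Remark 2]. Both functions are 1-Lipschitz, and they coincide on *lossless* pipes, i.e., for $\mu_a=0$.

### 2.2 Resulting Optimization Problem

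A solution consists of an orientation of $G$ and the following variables:

- the flow $f_a$ of each pipe;
- the throughput $f_v$, withdrawal $d_v$, supply temperature $\theta_v$, return temperature $r_v$, and pressure difference $\pi_v$ of each node;
- the injection $m_v$ and outlet temperature $\vartheta_v$ of each supplier.

We fix $m_v=0$ for $v\notin S$, and $d_v=0$ unless $v$ is a consumer. Given pump and heat prices $c^P_v,c^H_v\ge0$, Problem (P) is to minimize
$$\sum_{v\in S}\big(c_v^P\,m_v\pi_v+c_v^H\,m_v(\vartheta_v-r_v)\big)$$
subject to
$$f_v=m_v+\sum_{a=(u,v)}f_a=d_v+\sum_{a=(v,u)}f_a\qquad\forall\,v\in V,\tag{1}$$
$$\pi_u-\pi_v=\zeta_af_a^2\qquad\forall\,a=(u,v),\tag{2}$$
$$f_v\theta_v=m_v\vartheta_v+\sum_{a=(u,v)}\Phi_a(f_a)\,\theta_u\qquad\forall\,v\in V,\tag{3}$$
$$f_vr_v=d_v+\sum_{a=(v,u)}\Phi_a(f_a)\,r_u\qquad\forall\,v\in V,\tag{4}$$
$$d_v(\theta_v-1)=q_v,\quad \pi_v\ge\underline\pi\qquad\forall\,v\notin S,\tag{5}$$
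$$0\le m_v(\vartheta_v-r_v)\le\bar Q_v,\quad m_v\pi_v\ge0\qquad\forall\,v\in S.\tag{6}$$
Here $\underline\pi>0$ is the minimal pressure difference and $\bar Q_v$ is the heat bound of supplier $v$.

The *variable bounds* require that $f_a\le\bar f_a$ lies in the domain of $\Phi_a$, and that
$$\vartheta_v\in[0,\bar\vartheta_v],\qquad f_v,d_v,m_v\in[0,U],\qquad\theta_v,r_v\in[0,\Theta],\qquad|\pi_v|\le\bar\pi,$$
where $U=\sum_a\bar f_a$, $\Theta=\max\{2,\max_v\bar\vartheta_v\}$, and $\bar\pi=\underline\pi+\sum_a\zeta_a\bar f_a^2$. The bounds $U$, $\Theta$, and $\bar\pi$ do not change the optimal value. For $\bar\pi$, this follows by lowering all $\pi_v$ by a common constant until one of their lower bounds is attained. The temperatures used in [17] give $\Theta<6$.

All data are rational, with total encoding length $L$. Since solutions can be irrational, we use a tolerance $\varepsilon\in(0,\frac12)$. An orientation with a rational vector is *$\varepsilon$-feasible* if it respects the variable bounds and violates each of (1)–(6) by at most $\varepsilon$. An algorithm *solves (P) with tolerance $\varepsilon$* if it either correctly reports infeasibility or returns an $\varepsilon$-feasible point of value at most $\mathrm{OPT}+\varepsilon$. Here $\mathrm{OPT}$ is the exact optimal value, which is $\infty$ for infeasible instances.

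In Sections 3 and 4, $N=L+\Theta+\log(1/\varepsilon)$, and "poly" denotes a polynomial in $N$ that does not depend on $\kappa$.

## 3 Properties of Stationary States

### 3.1 Decomposition into Blocks

A *block* is a subtree with at least two nodes that is directed away from a root and in which every childless node is a consumer. One of its nodes is distinguished as the *end* $e$. The path from the root to $e$ is the *spine*, and the remaining nodes are *side nodes*.

A *pattern* is an orientation of $G$ together with a set of pipes, called *links*, such that:

- after deleting the links, every component is a single node or a block;
- links enter a block only at its root and leave it only at its end;
- a supplier contained in a block is both its root and its end.

**Lemma 2.** *In time $n^{O(\kappa)}$, one can list patterns with at most $12\kappa$ links each such that every feasible solution, after reversing some pipes without flow, has the orientation of a listed pattern.*

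*Proof.* Repeatedly delete leaves that are not suppliers, and call the remaining graph the *core*. The deleted nodes form trees attached to the core. By (1), these trees can be directed away from the core.

Call the suppliers and the nodes of core degree at least three *key nodes*. The core degrees satisfy $\sum_v(\deg v-2)=2c-2$, and all leaves of the core are suppliers. Hence there are at most $2\kappa$ key nodes. The core therefore consists of at most $2\kappa+c-1\le3\kappa$ paths, possibly closed, that join key nodes and have no key node in their interior.

Along such a path the signed flow is nonincreasing, because the interior nodes and their attached trees only withdraw water. Thus the path has a position towards which all of its pipes can be directed. We enumerate these positions, which gives at most $(n+1)^{3\kappa}$ choices, and declare the corresponding nodes to be key nodes as well. The links are the core pipes incident to key nodes. There are at most four on each path.

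A component is now either a key node or a directed path of non-key nodes, in both cases with the attached trees. In the first case, the key node is root and end. In the second case, the first node of the path is the root and the last one is the end. In a component with at least two nodes, a childless node is not a supplier and has degree at most two in $G$. It is a consumer by Assumption 1. ∎

Fix a block. For a node $v$ other than the root, let $p(v)$ be its parent. Let $\lambda_v(f)=f/\Phi_a(f)\ge1$, where $a$ is the pipe entering $v$. This function is nonincreasing. We write $w_v=\theta_v-1$.

A *state* of the block consists of positive numbers $(w_v,f_v)$ for its nodes, with $\Phi_a(f_v)>0$ on its pipes, such that
$$w_{p(v)}=\lambda_v(f_v)(1+w_v)-1\qquad\text{for }v\text{ not the root},\tag{7}$$
$$f_v=\frac{q_v}{w_v}+\sum_{u:\,p(u)=v}f_u\qquad\text{for }v\ne e.\tag{8}$$

Every feasible solution with the orientation of the pattern induces a state. Indeed, (5) gives $w_v\ge q_{\min}/U$ and $f_v\ge q_{\min}/\Theta$ at childless nodes, where $q_{\min}$ is the smallest positive demand. By (1) and (3), flows and temperatures do not decrease towards the root. In particular,
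$$(w_v,f_v)\in\mathcal R:=[q_{\min}/U,\ \Theta]\times[q_{\min}/\Theta,\ U]\qquad\text{for all nodes }v\text{ of the block}.\tag{9}$$

### 3.2 Sensitivity of Blocks

Fix a state $(\hat w,\hat f)$ whose temperatures $\hat\theta_v=1+\hat w_v$ are at most $\Theta$. We introduce relative coordinates by
$$w_v=\hat w_v\exp(x_v),\qquad f_v=\hat f_v\exp(-y_v).$$
Let $\Psi(x,y)$ be the vector with the following components: the left side minus the right side of (7), divided by $\hat w_{p(v)}$; the right side minus the left side of (8), divided by $\hat f_v$; and the two numbers $x_e$, $y_e$. Then $\Psi(0)=0$, and $\Psi$ has as many components as arguments. All norms are maximum norms.

The following bound does not depend on the demands or on the loss coefficients.

**Lemma 3.** *The matrix $\Psi'(0)$ is invertible, and $\|\Psi'(0)^{-1}\|\le K:=6n^2\Theta$.*

*Proof.* We omit the hats, and write $p=p(v)$ and $\lambda_v=\lambda_v(f_v)$. It suffices to show that $\|\Psi'(0)(x,y)\|\le1$ implies $\|(x,y)\|\le K$.

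*Linearization.* The elasticity $\eta_v=-f_v\lambda_v'/\lambda_v$ equals $\lambda_v-1$ for the linearized law and $\log\lambda_v$ for the exact law. In both cases, $(\lambda_v-1)/\lambda_v\le\eta_v\le\lambda_v-1$. Since $\theta_p=\lambda_v\theta_v$, we obtain
$$\alpha_v:=\frac{\lambda_v-1}{w_p}\in[0,1),\qquad\gamma_v:=\frac{\theta_p\,\eta_v}{\lambda_v-1}\in[\theta_v,\theta_p],$$
where $\gamma_v:=\theta_p$ if $\lambda_v=1$. Note that $1-\alpha_v=\lambda_vw_v/w_p$. The hypothesis now says that $|x_e|,|y_e|\le1$ and
$$x_p=(1-\alpha_v)x_v+\alpha_v\gamma_vy_v+g_v\qquad(v\text{ not the root}),\tag{10}$$
$$y_v=\frac{q_v}{w_vf_v}\,x_v+\sum_{u:\,p(u)=v}\frac{f_u}{f_v}\,y_u+g'_v\qquad(v\neq e),\tag{11}$$
with $|g_v|,|g_v'|\le1$. By (8), the coefficients in (11) sum to one.

*Side nodes.* Let $h_v\le n-2$ be the height of the subtree of a side node $v$. We claim that
$$y_v=E_vx_v+o_v=E_v'x_p+o_v'$$
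with $E_v\in[1/\theta_v,1]$, $E'_v\in[1/\theta_p,1]$, $|o_v|\le2h_v+1$, and $|o_v'|\le2h_v+2$.

We use induction on $h_v$. The first representation follows from (11) and the second representation for the children. Substituting it into (10) yields
$$x_v=\frac{x_p-\alpha_v\gamma_vo_v-g_v}{D_v},\qquad D_v:=1-\alpha_v+\alpha_v\gamma_vE_v\ge1,\tag{12}$$
where the inequality uses $\gamma_v\ge\theta_v$. Hence the second representation holds with
$$\frac1{E'_v}=\frac{1-\alpha_v}{E_v}+\alpha_v\gamma_v\in[1,\theta_p],\qquad o_v'=\frac{(1-\alpha_v)o_v-E_vg_v}{D_v}.$$
This proves the claim. Moreover, (12) gives $|x_v|\le|x_p|+2n\Theta$.

*Spine.* Let $M_v=\max\{|x_v|,|y_v|\}$, and let $v$ be a spine node with parent $p$. We have
$$1-\alpha_v+\alpha_v\gamma_v\le1+\alpha_vw_p=\lambda_v,$$
so (10) gives $|x_p|\le\lambda_vM_v+1$. Each side child $u$ of $p$ satisfies $|y_u|\le|x_p|+2n-2$. Thus (11) for $p$ yields $M_p\le\lambda_vM_v+2n$.

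The product of the $\lambda_v$ along the spine equals $\theta_{\rm root}/\theta_e\le\Theta$. Since $M_e\le1$, it follows that $M_v\le2n^2\Theta$ on the spine. For side nodes we then get $|x_v|\le4n^2\Theta$ and $|y_v|\le|x_v|+2n\le K$. ∎

We next turn this estimate into a domain of analyticity. Put
$$R_0=\frac1{4\Theta},\qquad R_1=\frac{R_0^2}{96K},\qquad\rho=\frac{R_1}{4K}.$$
Observe that $1/\rho$ is polynomial in $n$ and $\Theta$.

**Lemma 4.** *On the complex polydisc $|w_e-\hat w_e|\le\rho\hat w_e$, $|f_e-\hat f_e|\le\rho\hat f_e$, Equations (7) and (8) have a solution that depends holomorphically on $(w_e,f_e)$. It equals $(\hat w,\hat f)$ at the center and satisfies $|w_v/\hat w_v-1|\le\frac14$ and $|f_v/\hat f_v-1|\le\frac14$ for all $v$. For real arguments it is a state.*

*Proof.* We first bound $\Psi$ on the complex ball of radius $R_0$, using $\exp(R_0)\le1+\frac1{2\Theta}\le\frac54$. Consider a pipe $a$ entering $v$, and let $t=\mu_a/f_v$. Then $|t|\le(1+\frac1{2\Theta})\hat t$.

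For the linearized law, $1-\hat t=1/\hat\lambda_v\ge1/\Theta$, so $1-|t|\ge(1-\hat t)/2$, and $|\lambda_v-1|\le|t|/(1-|t|)$. For the exact law, $\hat t\le\log\Theta$ and
$$|\lambda_v-1|\le e^{|t|}-1\le\tfrac54\,e^{\hat t/(2\Theta)}(e^{\hat t}-1).$$
In both cases, $|\lambda_v-1|\le3(\hat\lambda_v-1)$. This implies $|\lambda_vw_v+\lambda_v-1|\le4\hat w_{p(v)}$. The components coming from (8) have modulus at most $\frac52$. Hence $\Psi$ is holomorphic on the ball, with $\|\Psi\|\le6$.

For $\|\xi\|\le R_0/2$, Cauchy's estimate gives $\|\Psi'(\xi)\|\le12/R_0$. The Schwarz lemma then gives $\|\Psi'(\xi)-\Psi'(0)\|\le48\|\xi\|/R_0^2$. By Lemma 3, for every $z$ with $\|z\|\le R_1/(2K)=2\rho$, the map
$$\xi\mapsto\xi-\Psi'(0)^{-1}(\Psi(\xi)-z)$$
is a $\frac12$-contraction of the ball of radius $R_1$ into itself. Its iterates starting at $0$ are holomorphic in $z$, are real for real $z$, and converge uniformly. Now take $z=(0,\log(w_e/\hat w_e),-\log(f_e/\hat f_e))$. ∎

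### 3.3 Uniqueness and Computation of States

The next lemma is a thermal analog of the variational principle for hydraulic networks [5].

**Lemma 5.** *A block has at most one state with given $(w_e,f_e)$. If this state exists and satisfies $\theta_v\le2\Theta$ and $f_v\le2U$ for all $v$, then it can be computed to accuracy $2^{-j}$ in time polynomial in $N$, $j$, and the encoding length of $(w_e,f_e)$.*

*Proof.* Let $p$ be a spine node whose temperature is known. Consider the side nodes whose nearest spine ancestor is $p$. Let $d$ be the vector of the withdrawals $d_v=q_v/w_v$ of the consumers among them. By (8), the flow $f_u(d)$ of such a side node is the sum of the $d_v$ in its subtree. Equation (7) gives, for each of these consumers,
$$\log\theta_p=\log(1+q_v/d_v)+\sum_u\log\lambda_u(f_u(d)),$$
where $u\neq p$ runs through the path from $p$ to $v$. These are the equations $\nabla J(d)=0$ for
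$$J(d)=\sum_vd_v\log\theta_p-\sum_v\int^{d_v}\log(1+q_v/t)\,dt-\sum_u\int^{f_u(d)}\log\lambda_u(t)\,dt .$$
Since each $\lambda_u$ is nonincreasing, the Hessian of $J$ dominates the diagonal matrix with entries $q_v/(d_v(d_v+q_v))$. Thus $J$ is strictly convex on its convex domain, and $\theta_p$ determines the values at these side nodes.

Starting at $e$, we now move up the spine. Equation (7) gives the temperature of the next spine node, the above gives its side nodes, and (8) gives its flow. This proves uniqueness.

For the computation, minimize $J$ over the polytope given by $q_v/(4\Theta)\le d_v\le4U$ and, for the linearized law, $(1-\frac1{4\Theta})f_u(d)\ge\mu_a$ for each pipe $a$ entering a side node $u$. The polytope contains a ball of radius $2^{-\rm poly}$ around the true point. On the polytope, $J$ is an elementary function with gradient at most $2^{\rm poly}$, and it is strongly convex with modulus at least $2^{-\rm poly}$. Hence the ellipsoid method [9] approximates the minimizer in time polynomial in the number of required digits.

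By strong convexity, the minimizer is $2^{\rm poly}$-Lipschitz in $\theta_p$. The steps (7) and (8) are also $2^{\rm poly}$-Lipschitz within distance $2^{-\rm poly}$ of the true state, since $\lambda_v\le2\Theta$ and $w_v\ge q_{\min}/(2U)$ there. There are at most $n$ steps, so a working precision of $j+{\rm poly}$ bits suffices; here we count the encoding length of $(w_e,f_e)$ as part of $N$. ∎

## 4 Global Optimization for Few Cycles and Suppliers

We use two standard tools.

**Polynomial systems.** The solvability over $\mathbb R$ of $m$ polynomial inequalities of degree at most $D$ in $k$ variables, with integer coefficients of bit length $\ell$, can be decided in time $\ell^{O(1)}(mD)^{O(k)}$ [18, Theorem 1.1].

**Interpolation.** Consider a real rectangle, and the polydisc with the same center whose radii are 32 times the half side lengths. Let $H$ be holomorphic on this polydisc with $|H|\le M$. Truncating the Taylor series at degree less than $D$ in each variable causes an error of at most $3M\,32^{-D}$ on the rectangle. Interpolation on the equidistant $D\times D$ grid has operator norm at most $4^D$. Hence, if the grid values are known up to $\delta_0$, the interpolating polynomial has error at most
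$$6M\,8^{-D}+4^D\delta_0.\tag{13}$$
The same bound holds in one variable.

We can now prove the main result.

**Theorem 6.** *Under Assumption 1 and for either heat loss law, Problem (P) can be solved with tolerance $\varepsilon$ in time*
$$\big(L+\Theta+\log(1/\varepsilon)\big)^{O(c+s)}.$$

*Proof.* Treat the values $\Phi_a(f_a)$ as additional variables. The objective and all constraints then become polynomials of bounded degree. Within distance one of the variable bounds, they have a common Lipschitz constant $\Lambda=2^{\rm poly}\ge1$. Put $\delta=\varepsilon/(100\Lambda^2)$. We perform the following steps for every pattern of Lemma 2.

*Step 1: Coordinates.* The *coordinates* are the flows on the links and all variables at the ends of blocks and at the single-node components. There are $O(\kappa)$ of them, and they include all variables of the suppliers.

In a feasible solution, the coordinates determine everything else. Within a block, $(w_e,f_e)$ determines the state by Lemma 5, and thereby all $\theta_v$, $f_v$, $d_v$, $f_a$, and $\Phi_a(f_a)$. Equation (2) gives each $\pi_v-\pi_e$ as a signed sum of terms $\zeta_af_a^2$. Finally, solving (4) for the nodes $v\ne e$, from the leaves upwards, gives $r_v=H_v+H'_vr_e$, where $H_v$ and $H_v'$ depend only on the state.

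We call all these functions of $(w_e,f_e)$ the *block functions*. For a state induced by a feasible solution, they are holomorphic on the polydisc of Lemma 4. They are bounded by $2^{\rm poly}$ there, because all denominators have modulus at least $2^{-\rm poly}$ by (9), and the recursion for $r_v$ is linear and has depth at most $n$.

*Step 2: Cells.* For each block, cover $\mathcal R$ by rational rectangles in which each side has length at most $\rho/20$ times its lower endpoint. A geometric subdivision achieves this with polynomially many rectangles.

For the exact law, also cover the flow range of each link by $[0,\delta]$ and polynomially many intervals whose length is at most $1/20$ of their lower endpoint. A *cell* is a choice of one rectangle per block and, for the exact law, one interval per link. There are $N^{O(\kappa)}$ cells. Call a cell *good* if it contains the coordinates of a feasible solution.

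*Step 3: Polynomial approximation.* Consider a good cell, and apply Lemma 4 to the states of such a feasible solution. The resulting polydiscs contain those required for (13). At every real point of a rectangle, the state satisfies the bounds of Lemma 5, so the block functions can be evaluated on a grid. By (13), with $D={\rm poly}$ and $\delta_0=2^{-\rm poly}$, we can approximate them in polynomial time to accuracy $\delta/(1+\Theta)$.

On a link, the linearized $\Phi_a$ is already a polynomial. The exact $\Phi_a$ is replaced by $0$ on $[0,\delta]$. On the other intervals we use (13), as $|\Phi_a(f)|\le|f|$ in the right half-plane.

Every variable is now approximated on the cell, up to $\delta$, by a polynomial in the coordinates whose degree and encoding length are polynomial in $N$.

*Step 4: Optimization in a cell.* Substitute these polynomials into the objective, into all of (1)–(6), and into the bounds of the non-coordinate variables. Relax the resulting constraints by $\Lambda\delta$, and restrict the coordinates to the cell and to their bounds. This is a system of polynomially many inequalities in $O(\kappa)$ variables. The coordinates of every feasible solution in the cell satisfy it, and their objective value changes by at most $\Lambda\delta$.

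We apply bisection with the decision procedure of [18], first to the objective and then to each coordinate. In time $N^{O(\kappa)}$ this gives a rational point within $2^{-\rm poly}$ of a $\delta$-optimal solution of the system. We choose the precision so that the approximating polynomials differ by at most $\delta$ between the two points. We then evaluate these polynomials at the rational point and project the values onto the variable bounds. The result is the *candidate* of the cell.

In a good cell, each variable of the candidate is within $3\Lambda\delta$ of its value at the $\delta$-optimal solution. Since $\Phi_a$ is 1-Lipschitz, the true values $\Phi_a(f_a)$ of the candidate are within $5\Lambda\delta$ of the substituted ones. The candidate is thus $\varepsilon/2$-feasible. Its value exceeds that of any feasible solution in the cell by at most $\varepsilon/2$.

*Step 5: Verification.* We do not know which cells are good. We therefore run Steps 3 and 4 on all cells and abort a run if it fails or exceeds the time bound for good cells. For each candidate, we compute its violation of (1)–(6) up to $\varepsilon/4$ and accept it if the result is at most $3\varepsilon/4$. We return the best accepted candidate, or report infeasibility if there is none.

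Every accepted candidate is $\varepsilon$-feasible. If (P) is feasible, it has an optimal solution by compactness. By Lemma 2 and (9), this solution lies in a good cell of a listed pattern. The candidate of that cell is accepted and has value at most $\mathrm{OPT}+\varepsilon$. ∎

## 5 Optimality of the Running Time

We reduce from the following form of $k$-SUM. Given are an integer $b\ge0$ and $k\ge2$ sets $W_i\subseteq\{0,\dots,b+1\}$, each containing $0$ and $b+1$. The question is whether there are $a_i\in W_i$ with $\sum_ia_i=b$.

In all constructions, $\bar\vartheta_v=2$, so $\Theta=2$. All prices and $\underline\pi$ equal $1$. Unless stated otherwise, pipes are lossless with resistance $1$, and $\bar Q_v=2U$.

In Sections 5.1–5.3, $x\approx x'$ means $|x-x'|\le2^{\,{\rm poly}(L)}\varepsilon$. We take $\log(1/\varepsilon)$ to be a sufficiently large polynomial in $L$, so that such errors are negligible compared with all data of the construction.

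### 5.1 Probes and Lines

A *probe* at $v$ is a leaf with demand $\frac14$, joined to $v$ by a pipe of capacity $\frac14$. In an $\varepsilon$-feasible point, it withdraws $\approx\frac14$ and forces $\theta_v\approx2$.

A *line* joins two nodes $v,v'$ that carry probes. It is specified by knots $\frac14=x_0<\dots<x_J$, resistances $\zeta_0,\dots,\zeta_J>0$, and a compact interval $I\subset(x_0,x_J)$. It is a path from $v$ to $v'$ with pipes $0,\dots,J$, where the node between pipes $j-1$ and $j$ has demand $x_j-x_{j-1}$. The first pipe has capacity $\max I-x_0$, the last has capacity $x_J-\min I$, and the others have capacity $x_J$.

Consider an $\varepsilon$-feasible point. By (3) and induction along the flow, all nodes of the line have temperature $\approx2$, and so they withdraw approximately their demand. Let $x$ be the net flow that $v$ sends into its probe and the line together. Then pipe $j$ carries the signed flow $\approx x-x_j$. Consequently, up to a negligible error, $x\in I$ and
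$$\pi_v-\pi_{v'}=\Gamma(x):=\sum_{j=0}^J\zeta_j(x-x_j)|x-x_j|.$$
Conversely, every $x\in I$ can be realized exactly, with all temperatures equal to $2$. We call $\Gamma$ the *characteristic* of the line.

A characteristic can touch a smooth curve at any prescribed finite set. The construction is based on the two-point Radau quadrature rule.

**Lemma 7.** *Let $\varphi$ be a rational function over $\mathbb Q$ without a pole at $1$ and with $\varphi'''(1)>0$. Suppose that its second-order Taylor polynomial at $1$ agrees near $1$ with a characteristic that has three rational knots, all different from $1$ and the largest exceeding $1$. Then the following holds for every sufficiently small fixed rational $\omega>0$. Given a sign $\pm$ and a finite set $X\subset[1-\omega,1+\omega]$ of at least two rationals, one can compute in polynomial time a line with $I=\operatorname{conv}X$ and*
$$\omega\operatorname{dist}(x,X)^3\le\pm\big(\Gamma(x)-\varphi(x)\big)\le\operatorname{dist}(x,X)^2/\omega\qquad\forall\,x\in I.\tag{14}$$

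*Proof.* Consider the plus sign first. Let $\mathcal T_a$ be the second-order Taylor polynomial of $\varphi$ at $a$. For consecutive points $a<a'=a+\ell$ of $X$,
$$\mathcal T_{a'}(x)-\mathcal T_a(x)=\tfrac12\int_a^{a'}(x-t)^2\varphi'''(t)\,dt=M_0(x-a)^2-2M_1(x-a)+M_2,$$
where $M_j=\frac12\int_a^{a'}(t-a)^j\varphi'''(t)\,dt$. The left side shows that the $M_j$ are rational. With $\xi=a+M_2/M_1$, $u'=M_1^2/M_2$, and $u=M_0-u'$, we obtain
$$\mathcal T_{a'}(x)=\mathcal T_a(x)+u(x-a)^2+u'(x-\xi)^2 .$$
Define $R=\mathcal T_a+u(x-a)^2$ on $[a,\xi]$ and $R=\mathcal T_{a'}$ on $[\xi,a']$.

Let $\beta=\varphi'''(1)$, and let $\sim$ denote equality up to a factor $1+O(\omega)$. Then $\xi-a\sim2\ell/3$ and $u\sim\beta\ell/8$. On $[\xi,a']$, Taylor's formula gives $R-\varphi\sim\beta(a'-x)^3/6$. On $[a,\xi]$, it gives
$$R(x)-\varphi(x)=(x-a)^2\big(u-\varphi'''(t)(x-a)/6\big)$$
for some $t\in[a,x]$. The subtracted term lies between $0$ and $(1+O(\omega))\beta\ell/9$, so $R-\varphi$ is of exact order $\ell(x-a)^2$. Hence $R$ satisfies (14) in place of $\Gamma$ if $\omega$ is small.

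Over all of $I$, we have $R=\mathcal T_{\min X}+\sum_ju_j(x-x_j)_+^2$ with rational $x_j\in I$, rational $u_j>0$, and $\sum_ju_j=O(\omega)$. For the minus sign, apply this construction to $-\varphi(2-x)$ and $2-X$, and reflect back. The result has the form $R=\mathcal T_{\max X}-\sum_ju_j(x_j-x)_+^2$.

Since $2(\pm t)_+^2=t^2\pm t|t|$, in both cases
$$R(x)=\sum_j\tfrac{u_j}2(x-x_j)|x-x_j|+Q(x),$$
where $Q$ is a quadratic polynomial whose coefficients are within $O(\omega)$ of those of $\mathcal T_1$. The squares $(x-x_j)^2$ for the three given knots form a basis of the polynomials of degree at most two. For small $\omega$, the polynomial $Q$ therefore agrees on $I$ with a characteristic having these three knots and positive rational resistances. Thus $R$ is a characteristic on $I$. ∎

### 5.2 Trees with Many Suppliers

**Lemma 8.** *For either law, $k$-SUM reduces in polynomial time to solving (P) with $c=0$, $s=k+1$, and polynomially bounded $\log(1/\varepsilon)$.*

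*Proof.* Let $\varphi(x)=1-1/x$. Its Taylor polynomial $(x-1)-(x-1)^2$ agrees near $1$ with the characteristic with knots $\frac14,\frac34,\frac54$ and resistances $\frac18,\frac14,\frac{11}8$. Take $\omega$ from Lemma 7, and put
$$\delta=\frac{\omega}{b+1},\qquad X_i=1+\delta W_i,\qquad B=k+\delta b.$$

The network has suppliers $0,\dots,k$, each with a probe. Supplier $i\ge1$ is joined to supplier $0$ by the line of Lemma 7 for $X_i$ and the plus sign, with characteristic $\Gamma_i$. The total demand is $q=(5k+1)/4$, and we set $\bar Q_0=q-B$. The probe at supplier $0$ gets a resistance $\zeta^*$ such that $\zeta^*/16$ exceeds $\sum\zeta_a\bar f_a^2$ over all other pipes. Let
$$\pi^*=\underline\pi+\zeta^*/16,\qquad Z=q(\pi^*+1)+\delta b .$$

Suppose that $\sum_ia_i=b$. Choose $m_i=1+\delta a_i$, $m_0=q-B$, and $\pi_0=\pi^*$, with all supply temperatures $2$ and all return temperatures $1$. This is feasible. Since $m_i\Gamma_i(m_i)=m_i\varphi(m_i)=m_i-1$, its value is $Z$.

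Conversely, consider an $\varepsilon$-feasible point. All supply temperatures are $\approx2$. By (4) and induction against the flow, all return temperatures are $\approx1$. Thus (3) shows that supplier $i$ produces heat $\approx m_i$, and we have $\sum_{i\ge0}m_i\approx q$. Up to negligible errors, the probe at supplier $0$ forces $\pi_0\ge\pi^*$, the bound $\bar Q_0$ forces $\sum_{i\ge1}m_i\ge B$, and the objective value is
$$q(\pi_0+1)+\sum_{i\ge1}m_i\Gamma_i(m_i)\ \ge\ Z+\Big(\sum_{i\ge1}m_i-B\Big)+\omega\sum_{i\ge1}\operatorname{dist}(m_i,X_i)^3 .$$
If the value is at most $Z+\varepsilon$, then $\sum_{i\ge1}m_i\approx B$, and each $m_i$ is within $\delta/(2k)$ of some $1+\delta a_i\in X_i$. By integrality, $\sum_ia_i=b$. ∎

### 5.3 Meshed Networks with One Supplier

With a single supplier $\sigma$, no flow can be chosen freely. The choices must instead be encoded by different stationary states for the same controls.

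We use the following observation. Suppose that (1)–(3), the demand equations, and the flow bounds hold with $\vartheta_\sigma=2$ and positive throughputs. Shift the pressures so that $\pi_\sigma=\bar\pi$, and solve (4) in the order of increasing $\pi_v$. This gives $r_v\in[0,1]$ and hence a feasible solution.

**Lemma 9.** *For either law, $k$-SUM reduces in polynomial time to solving (P) with $s=1$, $c=2k$, and polynomially bounded $\log(1/\varepsilon)$.*

*Proof.* Define
$$F_*(x)=\frac12\Big(x+1+\frac{12}{x+1}\Big),\qquad\varphi=-F_*^2,\qquad t_*(x)=2\big(F_*(x)-x\big)-1 .$$
Then $F_*(1)=4$, $t_*(1)=5$, $t_*'(1)=-4$, and $\varphi'''(1)=27$. The Taylor polynomial of $\varphi$ is $-16+8(x-1)-7(x-1)^2$. Near $1$, it is the characteristic with knots $\frac14,\frac54,\frac{33}4$ and resistances $\frac{147}{896},\frac{6152}{896},\frac{267}{896}$. Fix a small $\omega$ as in Lemma 7. All implied constants below are absolute.

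*Construction.* Put $\delta=\omega/(b+1)$, $B=5k-\delta b$, and $\eta=\delta/(Ck)$ with a sufficiently large constant $C$. For $a\in W_i$, compute a rational $x(a)\in[1-\omega,1+\omega]$ with
$$\eta^3\le t_*(x(a))-(5-\delta a)\le2\eta^3.\tag{15}$$
These numbers increase with $a$, and their gaps exceed $2\eta$. Let $X_i=\{x(a):a\in W_i\}$. Let $\Gamma_i\le\varphi$ be the characteristic on $I_i=\operatorname{conv}X_i$ given by Lemma 7 with the minus sign.

The supplier $\sigma$ has a probe. It is joined to a junction $o$ by the only lossy pipe, which has capacity $B+\eta^4$ and resistance $25/(2B^2)$. A flow $z$ that leaves $\sigma$ through this pipe with temperature $2$ arrives with temperature $1-\nu(z)$, where $\nu(z)=1-2\Phi(z)/z$ is decreasing. We choose a rational loss coefficient such that
$$\tfrac12-\eta^{12}\le\nu(B)\le\tfrac12 .$$
It is $3B/4$ for the linearized law and close to $B\log4$ for the exact law.

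For each $i$, add a junction $v_i$ with a probe and a consumer $u_i$ with demand $\frac12$. Add a line from $v_i$ to $\sigma$ with characteristic $\Gamma_i$. Finally, add pipes $\sigma v_i$, $v_iu_i$, and $ou_i$ with resistances $1$, $1$, and $\frac12$, each of capacity $10$. The network has $2k$ independent cycles.

*Reduced equations.* For $x\in I_i$ and $z$ with $\nu(z)>0$, define
$$F=\sqrt{-\Gamma_i(x)},\qquad h=F-x,\qquad t_i(x,z)=\frac{h-\frac12}{\nu(z)},$$
$$\Delta_i(x,z)=F^2+h^2-\frac{t_i(x,z)^2}2-\frac{25z^2}{2B^2}.$$
Here $F$ is the flow on $\sigma v_i$ required by (2), and $h$ is the flow on $v_iu_i$ required by (1). They are close to $4$ and $3$, respectively. The number $t_i$ is the flow on $ou_i$ required by the demand of $u_i$. The equation $\Delta_i=0$ says that the two routes from $\sigma$ to $u_i$ have the same pressure drop. Hence every solution of
$$\Delta_i(x_i,z)=0\quad(i=1,\dots,k),\qquad z=\sum_it_i(x_i,z),\tag{16}$$
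with $x_i\in I_i$ and $z\in[B,B+\eta^4]$ yields a feasible solution.

Replacing $\nu(z)$ by $\frac12$ and $z$ by $B$ turns $\Delta_i$ into
$$\Delta_i^0(x)=F^2-(h-1)^2-12=2(x+1)\big(F-F_*(x)\big),$$
which is of exact order $\varphi(x)-\Gamma_i(x)$. Using (14), the monotonicity of $\nu$, and $B\le5k$, we obtain:

- (a) $\Omega(\operatorname{dist}(x,X_i)^3)\le\Delta_i^0(x)\le O(\operatorname{dist}(x,X_i)^2)$.
- (b) If $|z-B|\le\eta^4$, then $|\Delta_i-\Delta_i^0|=O(|z-B|+\eta^{12})$ and $|t_i-t_*(x)|=O(\Delta_i^0+\eta^4)$.
- (c) If $z\ge B$, then $\Delta_i-\Delta_i^0\le-(z-B)/k$. If $z\le B$, then $\Delta_i-\Delta_i^0\ge(B-z)/k-O(\eta^{12})$.

*From an $\varepsilon$-feasible point to a solution of $k$-SUM.* The lines provide values $x_i\in I_i$ such that $\sigma v_i$ and $v_iu_i$ carry flows $\approx F$ and $\approx h$. Thus $\pi_\sigma-\pi_{u_i}>20$, whereas the capacity of $\sigma o$ gives $\pi_\sigma-\pi_o<13$. So each pipe $ou_i$ carries a flow of at least $3$ towards $u_i$, and $\sigma o$ carries a flow $z$ towards $o$.

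The demand of $u_i$ and the capacity of $ou_i$ imply $\nu(z)\ge\frac15$. Therefore (16) holds up to negligible errors. By (a) and (c), $z\ge B-\eta^4$, and the capacity gives $z\le B+\eta^4$. Now (b) yields $\Delta_i^0(x_i)=O(\eta^4)$. By (a), (b), and (15), there are $a_i\in W_i$ with $t_i=5-\delta a_i+O(\eta)$. Summing over $i$ gives $\delta\,|\sum_ia_i-b|=O(k\eta)<\delta$, so $\sum_ia_i=b$.

*From a solution of $k$-SUM to a feasible solution.* Let $\sum_ia_i=b$, and consider the box
$$x_i\in[x(a_i),\,x(a_i)+\eta],\qquad z\in[B,\,B+\eta^4].$$
Since $a_i<b+1\in W_i$, we have $x_i\in I_i$ on this box. By Brouwer's theorem, the map that sends $(x,z)$ to the projection of
$$\Big(\big(x_i-\Delta_i(x_i,z)\big)_i,\ \sum_it_i(x_i,z)\Big)$$
onto the box has a fixed point.

At $x_i=x(a_i)$ we have $\Delta_i\le0$ by (a) and (c). At $x_i=x(a_i)+\eta$ we have $\Delta_i\ge\Omega(\eta^3)-O(\eta^4)>0$ by (a) and (b). Hence $\Delta_i=0$ at the fixed point, for all $i$. Then (b) gives $t_i=t_*(x_i)+O(\eta^4)$. It remains to exclude the two boundary values of $z$.

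If $z=B$, then $\Delta_i^0=O(\eta^{12})$ by (b), and so $x_i-x(a_i)=O(\eta^4)$ by (a). By (15), $t_i>5-\delta a_i$ for all $i$. Thus $\sum_it_i>B$, and the point is not fixed.

If $z=B+\eta^4$, then $\Delta_i^0\ge\eta^4/k$ by (c), and so $x_i-x(a_i)=\Omega(\eta^2/\sqrt k)$ by (a). For large $C$, this dominates the terms of order $\eta^3$ in (15). Thus $t_i<5-\delta a_i$ for all $i$ and $\sum_it_i<B$, so again the point is not fixed.

Therefore $z$ lies in the interior of its interval, and the fixed point solves (16). ∎

### 5.4 Resulting Lower Bounds

The Exponential Time Hypothesis (ETH) states that there is a constant $\gamma>0$ such that 3-SAT with $m$ variables cannot be solved in time $O(2^{\gamma m})$. By the sparsification lemma [12] and the textbook reduction, it implies the same statement for Subset Sum with $m$ numbers of $O(m)$ bits.

**Theorem 10.** *Fix either heat loss law, and restrict (P) to instances with $\Theta=2$ and $c=0$, or to instances with $\Theta=2$ and $s=1$. In each case:*

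1. *Unless P = NP, (P) cannot be solved with tolerance $\varepsilon$ in time polynomial in $L+\log(1/\varepsilon)$.*
2. *Under ETH, it cannot be solved in time $g(c+s)\,(L+\log(1/\varepsilon))^{o(c+s)}$ for any function $g$.*

*Proof.* We use the usual grouping argument, cf. [16]. Split the $m$ numbers of a Subset Sum instance with target $b$ into $k$ groups of almost equal size. Let $W_i$ consist of $b+1$ and all subset sums of group $i$ that are at most $b$. Apply Lemma 8 or Lemma 9.

For $k=m$, this is a polynomial reduction, which proves the first claim. For fixed $k$ and numbers of $O(m)$ bits, we have $c+s\le2k+1$. The time of the reduction and $L+\log(1/\varepsilon)$ are at most $2^{O(m/k)}m^{O(1)}$, with absolute constants. An algorithm as in the second claim would thus solve Subset Sum in time $O(2^{\gamma m})$ for every $\gamma>0$, by choosing $k$ large enough. ∎

These reductions need a small tolerance. In meshed networks, a coarse tolerance does not help either.

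**Theorem 11.** *For the linearized law and $s=1$, it is NP-hard to distinguish feasible instances from instances without an $n^{-C}$-feasible point, where $C$ is an absolute constant. This holds even if all numerators and denominators in the data are polynomially bounded in $n$.*

*Proof.* We use the following NP-complete version of Exact Cover [7]. Given are $3k$ elements and $3k$ triples such that each element lies in exactly three triples. The question is whether some of the triples partition the elements.

The network has a supplier $\sigma$ with a probe, a junction $o$, a junction $v$ for each element, and a consumer $u$ with demand $3$ for each triple. The pipes are as follows.

| Pipe | Resistance | Capacity | Loss coefficient |
|---|---|---|---|
| $\sigma o$ | $3/(13k)^2$ | $13k$ | $0$ |
| $\sigma v$ for each element $v$ | $1$ | $4$ | $8/3$ |
| $ou$ for each triple $u$ | $1$ | $5$ | $0$ |
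| $vu$ for each $v\in u$ | $3$ | $2$ | $0$ |

Consider an $\varepsilon$-feasible point. In this proof, $\approx$ denotes an error of at most $n^{O(1)}\varepsilon^{\Omega(1)}$.

First, every pipe $a=(v,\sigma)$ directed into $\sigma$ has flow $\approx0$. If $\pi_v-\pi_\sigma\le n\varepsilon$, this follows from (2). Otherwise, the sorted values of $\pi$ have a gap larger than $\varepsilon$ between $\pi_\sigma$ and $\pi_v$. The set of nodes above the gap contains no supplier, and by (2) no pipe enters it. Summing (1) over this set gives $f_a\approx0$.

The probe gives $\theta_\sigma\approx2$. Let $M$ be the flow that leaves $\sigma$ through the pipes of the table. Summing (1), (3), and (5) over all nodes except $\sigma$ and the probe yields $2(M-8k)\approx M+9k$. Thus $M\approx25k$, which is the total capacity of these pipes. All of them are therefore almost saturated, and
$$\pi_\sigma-\pi_o\approx3,\qquad\pi_\sigma-\pi_v\approx16\quad\text{for each element }v.$$

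An element passes a flow $\approx4$ to three pipes of capacity $2$. Hence each of their signed flows is nonnegative up to a negligible error, and $\theta_v\approx\frac23$. By (2), a consumer $u$ receives approximately the same flow $t_u$ from each of its three elements. It also receives a flow $h_u$ from $o$, with $h_u^2\approx13+3t_u^2$, and so $\theta_o\approx2$. Its demand gives $h_u-t_u\approx3$. Eliminating $h_u$ yields
$$(t_u-1)(t_u-2)\approx0 .$$
At each element, the three values $t_u$ sum to $\approx4$. For $\varepsilon=n^{-C}$ with $C$ large, the triples with $t_u\approx2$ therefore form an exact cover.

Conversely, given an exact cover, let $t_u=2$ on its triples and $t_u=1$ otherwise, and let $h_u=t_u+3$. Then $\sum_uh_u=13k$, and all the above relations hold exactly. The observation at the start of Section 5.3 gives a feasible solution. ∎

**Remark 12.** Take $k$ disjoint triples, each listed three times. The network then has $6k+3$ nodes and $3^k$ feasible solutions that share all flow directions as well as the flow, temperature, and pressure at the supplier. Thus the $2s$ degrees of freedom counted in [17] do not parametrize the feasible set. In contrast, a tree with one supplier is a single block, so the temperature at the supplier determines all flows by the proof of Lemma 5.

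## 6 Networks with Storages at Arbitrary Nodes

We now consider $T$ time steps, each with its own demands and prices, and $s'\ge1$ storages at arbitrary distinct nodes. As in [17, Section 6], the storages are lossless and initially full.

In each step, a storage at $v$ has a discharging flow $m'_v\ge0$ and a charging flow $d_v'\ge0$ with $m_v'd_v'=0$, both with given upper bounds. It also has an outlet temperature $\vartheta_v'\in[0,\Theta]$. In (1), the two flows are added to $m_v$ and $d_v$, respectively. The terms $m_v'\vartheta_v'$ and $d_v'\vartheta_v'$ are added to the right sides of (3) and (4), respectively. The pump cost is a multiple of $(m_v'-d_v')\pi_v$. We keep the variable bounds of Section 2, with $U$ increased by the storage flow bounds.

The net charge in step $t$ is
$$\chi_{v,t}=d_v'(\theta_v-\vartheta_v')-m_v'(\vartheta_v'-r_v),$$
where both products must be nonnegative. For a storage of capacity $\bar S_v$, the steps are coupled by
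$$0\le\bar S_v+\sum_{t'\le t}\chi_{v,t'}\le\bar S_v\qquad\forall\,t.$$
Let $\bar S$ be the largest capacity.

**Corollary 13.** *The problem with storages can be solved with tolerance $\varepsilon$ in time*
$$\big(T(1+\bar S)/\varepsilon\big)^{O(s')}\,\big(L+\Theta+\log(1/\varepsilon)\big)^{O(c+s+s')}.$$

*Proof.* Treat storage nodes like suppliers in Lemma 2. All storage variables then become coordinates, and (7)–(9) remain valid. Hence Theorem 6 applies to a single step with $c+s+s'$ in place of $\kappa$, also when bounds on the net charges are added.

Let $\delta=\varepsilon/(4T)$. For every step $t$ and every $z\in\delta\mathbb Z^{s'}$ with $\|z\|\le\bar S+\delta$, solve step $t$ with tolerance $\delta$, with the net charges restricted to $z+[0,\delta]^{s'}$. Among the vectors $z$ for which a point is returned, select $z_1,\dots,z_T$ of minimum total cost such that all resulting fill levels are within $T\delta$ of their bounds. This is a shortest path problem on the grid of fill levels.

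Rounding down the net charges of an optimal schedule gives such a sequence, of cost at most $\mathrm{OPT}+T\delta$. So the problem is infeasible if no sequence exists. Otherwise, the net charges of the returned points differ from the $z_t$ by at most $2\delta$ per step. The fill level constraints are thus violated by at most $3T\delta\le\varepsilon$. ∎

## 7 Conclusion

Stationary heating networks with a fixed number of cycles and suppliers can be optimized globally in polynomial time, with any number of consumers and to any number of digits. Under ETH, the exponent has to grow linearly in each of the two parameters, even when the other takes its smallest value. The dependence observed in [17] is therefore inherent in the model in the worst case, whichever solver is used.

These are worst-case statements. The constant in the exponent of Theorem 6 is large, we have not implemented the algorithm, and the reductions use artificial pipe data. It would be worthwhile to test a branch-and-bound method that branches only on the $O(c+s)$ coordinates of Section 4. Two theoretical questions also remain. Our single-supplier instances contain supply water that is colder than the return water, and we do not know whether hardness persists without this feature. We also do not know whether exact feasibility, with $\varepsilon=0$, can be decided in polynomial time for fixed $c+s$.
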